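# Wavelet-based non-parametric regression: shrinkage misses the exact constant in the sup-norm

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

A function of Hölder smoothness $\beta>0$ on $[0,1]$ is observed at the points $i/n$ in Gaussian noise, and is to be estimated in the sup-norm (see SECTION 2).

The optimal rate $(\log n/n)^{\beta/(2\beta+1)}$ goes back to Ibragimov and Hasminskii [8] and Stone [16]. The exact constant was found by Korostelev [9] for $\beta\le1$ and by Donoho [4] for larger $\beta$. It was later obtained for densities [10], anisotropic classes [1] and random designs [6], each time with a kernel estimator. Oudshoorn [14] reached the optimal rate with a wavelet projection, continued to the endpoints by Taylor polynomials. The constants in the upper and lower bounds of [14] do not match. We ask whether a wavelet estimator can reach the exact constant, given the best wavelet, the best treatment of the endpoints and the best non-linear modification of the coefficients.

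There is reason to expect so. Donoho and Johnstone [5] proved that, under quadratic loss, rules which treat each coefficient separately are asymptotically exactly minimax over a range of Besov bodies. Thresholding also adapts to the optimal sup-norm rate (cf. Giné and Nickl [7]). The negative results known to us concern rates under further demands, such as adaptation in $L^2$ (Cai [2]) or optimality in several norms at once (Schmidt-Hieber [15]). We know of no earlier answer to the question above.

The answer is negative. Every term-by-term rule, in every compactly supported wavelet basis, loses a factor $1+\epsilon(\beta)$ which does not depend on the wavelet. For the Haar basis and $\beta=1$ we find the loss exactly: the best rule needs between 2.05 and 2.12 times as many observations as the kernel estimator, and this factor oscillates with $n$. Rules which combine the coefficients within a level, or across neighbouring levels, also fail for every fixed wavelet. Their loss, however, can be made arbitrarily small by taking long Daubechies wavelets.

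These results are stated in SECTION 4, after a summary of wavelet theory in SECTION 3. The proofs in SECTION 5 build on the connection with optimal recovery found in [4]. We show that restrictions on the data which a coefficient may use survive the passage to optimal recovery. We then show that a nearly optimal recovery method acts on small inputs almost as a convolution, and that no term-by-term method can do so.

## 2 Definitions and the model

We observe
$$Y_i=f(i/n)+\xi_i,\qquad i=1,\dots,n,$$
with independent $\xi_i\sim\mathcal N(0,\sigma^2)$. Write $\beta=m+\alpha$, with $m$ an integer and $0<\alpha\le1$, and put
$$[f]=\sup_{x\ne x'}\frac{|f^{(m)}(x)-f^{(m)}(x')|}{|x-x'|^\alpha}.$$
As in [14], $f$ belongs to $\mathcal F^\beta=\{f:[f]+\|f\|\le L\}$, where $\|\cdot\|$ is the sup-norm on $[0,1]$. The proofs apply equally to $\{[f]\le L,\ \|f\|\le Q\}$.

The symbols $\|\cdot\|_p$, $\langle\cdot,\cdot\rangle$ and $\perp$ refer to the real line, and $\widehat f(\omega)=\int f(x)e^{-i\omega x}dx$. We fix an even $C^\infty$ function with $\mathbf 1_{[-1,1]}\le\chi\le\mathbf 1_{[-2,2]}$ and write $\chi_M=\chi(\cdot/M)$.

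Let $\Sigma$ be the set of functions on $\mathbf R$ with $[f]\le1$, and $\Sigma_0$ the set of its compactly supported members. Put
$$A=\sup\{f(0):f\in\Sigma,\ \|f\|_2\le1\}.$$
By Leonov [11] (see also [6]), this supremum is attained at an even function $g\in\Sigma_0$. Finally, let
$$h=\left(\frac{2\sigma^2\log n}{(2\beta+1)L^2n}\right)^{\frac1{2\beta+1}},\qquad \Phi_n=ALh^\beta,$$
so that
$$nL^2h^{2\beta+1}\sim2\sigma^2\log(1/h).\tag{2.1}$$

**Definition 2.1** *Let $C_n$ be positive numbers. A sequence of estimators $f_n$ achieves $C_n$ if*
$$\sup_{f\in\mathcal F^\beta}\mathbf P_f\{\|f_n-f\|>C_n\Phi_n\}$$
*tends to 0, and misses $C_n$ if this supremum tends to 1.*

In these terms the theorem of Korostelev and Donoho says that every constant above 1 can be achieved, while every constant below 1 is always missed. The optimal kernel is
$$K=\frac{2\beta}{2\beta+1}Ag .$$
Its basic property is classical (cf. [4]).

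**Lemma 2.2** $|\langle K,f\rangle-f(0)|\le A-\|K\|_2$ *for all $f\in\Sigma$.*

*Proof.* The dilation $f_a=a^\beta f(\cdot/a)$ preserves $[f]$ and multiplies $\|f\|_2^2$ by $a^{2\beta+1}$. Hence $\|g\|_2=1$, and $f(0)\le A\|f\|_2^{2\beta/(2\beta+1)}$ on $\Sigma_0$. Apply this to $g+t(\pm f-g)$ and differentiate at $t=0+$. This proves the lemma on $\Sigma_0$.

For general $f$, keep $f$ on an interval containing the support of $K$, continue $f^{(m)}$ by constants, and multiply by $\chi_M$. The result has compact support and seminorm at most $1+O(M^{-\alpha})$. Let $M\to\infty$. □

In particular $K$ reproduces polynomials of degree $m$. Thus $\widehat K$ is real, even and analytic, vanishes at infinity, and equals $1+O(\omega^{m+1})$ at the origin.

## 3 Wavelets: a summary

By a wavelet we mean a real, compactly supported pair $(\varphi,\psi)$ coming from an orthonormal multiresolution analysis (see [3], [13]). The pair is either Hölder continuous of some positive order, or the right-continuous Haar pair. No relation between the wavelet and $\beta$ is assumed.

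We write $\psi_{j,k}=2^{j/2}\psi(2^j\cdot-k)$, and likewise $\varphi_{j,k}$. The space $V_j$ is spanned by the $\varphi_{j,k}$, $k\in\mathbf Z$, and $P_j$ is the projection on it. After rescaling, the level $j$ will run through $\vartheta+\mathbf Z$ for some real $\vartheta$. This merely dilates the basis.

We use the standard identities
$$\sum_l|\widehat\varphi(\omega+2\pi l)|^2=1,\qquad|\widehat\psi(\omega)|^2=|\widehat\varphi(\omega/2)|^2-|\widehat\varphi(\omega)|^2 .\tag{3.1}$$
They give $|\widehat\psi|\le1$ and
$$\sum_{j=\vartheta,\vartheta+1,\dots}|\widehat\psi(2^{-j}\omega)|^2=1-|\widehat\varphi(2^{-\vartheta}\omega)|^2.\tag{3.2}$$

A Daubechies wavelet of order $N$, with any choice of phase, has $N$ vanishing moments and support of length $2N-1$. It satisfies $\widehat\varphi(\omega)=\prod_{s\ge1}H(2^{-s}\omega)$, where $|H(\omega)|^2+|H(\omega+\pi)|^2=1$ and
$$|H(\omega)|^2=1-c_N\int_0^\omega\sin^{2N-1}t\,dt,\qquad c_N=O(\sqrt N).$$
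It is well known that these wavelets approach ideal band-pass filters. We need the following quantitative form.

**Lemma 3.1** *As $N\to\infty$, the functions $\varphi$ and $\psi$ are eventually $C^1$ and are bounded uniformly in $N$. For fixed $0<\eta<\pi/2$ the following quantities are $O(e^{-cN})$, with $c>0$:*

*a) the supremum over $|\omega|\le\pi-\eta$ of $1-|\widehat\varphi(\omega)|^2+\sum_{l\ne0}|\widehat\varphi(\omega+2\pi l)|$;*

*b) the integral of $|\widehat\varphi|^2$ outside $\{|\omega|\le\pi+\eta\}$, and that of $|\widehat\psi|^2$ outside $\{\pi-\eta\le|\omega|\le2\pi+2\eta\}$.*

*Proof.* Let $u(\omega)$ be the distance from $\omega$ to $2\pi\mathbf Z$. For large $N$,
$$|H(\omega)|\,u(\omega)^4\le\left(\tfrac23u(2\omega)\right)^4 .$$
Indeed, if $u(\omega)\le4\pi/7$ then $u(2\omega)\ge\frac32u(\omega)$. Otherwise $|H(\omega)|^2\le\pi c_N|\sin\omega|^{2N-1}$ and $|\sin\omega|\le\min(\sin\frac{4\pi}7,u(2\omega))$. Iterating, we get $|\widehat\varphi(\omega)|\le16(2/3)^{4s}$ for $2^{s-1}\pi<|\omega|\le2^s\pi$. So $|\widehat\varphi(\omega)|\le C(1+|\omega|)^{-2.3}$ with $C$ independent of $N$, which proves the first assertion.

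For $|\omega|\le\pi-\eta$,
$$1-|\widehat\varphi(\omega)|^2\le\sum_{s\ge1}\left(1-|H(2^{-s}\omega)|^2\right)\le\pi c_N\sin^{2N-1}\tfrac{\pi-\eta}2 .$$
By (3.1), the $l$-th term of the sum in a) is therefore at most $C\min(e^{-cN},l^{-2})$. This proves a).

For $|\omega-\pi|\le\eta$, the sum $|\widehat\varphi(\omega)|^2+|\widehat\varphi(\omega-2\pi)|^2$ is a convex combination of $|\widehat\varphi(\omega/2)|^2$ and $|\widehat\varphi(\omega/2-\pi)|^2$, so it is $1-O(e^{-cN})$. Hence $\{|\omega|\le\pi+\eta\}$ carries all but $O(e^{-cN})$ of $\int|\widehat\varphi|^2=2\pi$. The statement on $\widehat\psi$ now follows from (3.1). □

## 4 The estimators and main theorems

The empirical coefficients are those of [14]:
$$\hat c_{j,k}=\frac1n\sum_{i=1}^n\varphi_{j,k}(i/n)Y_i,\qquad\hat d_{j,k}=\frac1n\sum_{i=1}^n\psi_{j,k}(i/n)Y_i,\qquad j,k\in\mathbf Z .$$
We consider estimators which are given on $[\frac14,\frac34]$ by a finite sum
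$$f_n=\sum_k\tilde c_k\varphi_{j_0,k}+\sum_{j\ge j_0}\sum_k\tilde d_{j,k}\psi_{j,k},\tag{4.1}$$
and are arbitrary elsewhere. Every boundary correction is thus allowed.

A *tuning parameter* $\hat t$ is any statistic with values in a finite set $\mathcal T_n$ such that $\log|\mathcal T_n|=O(n^\gamma)$ for every $\gamma>0$. It can hold, for example, a data-driven resolution level and data-driven thresholds for $O(\log n)$ levels, each recorded to $O(\log n)$ digits.

**Definition 4.1** *The estimator (4.1) is called*

- *a) term-by-term if $\tilde c_k=\hat c_{j_0,k}$ and each $\tilde d_{j,k}$ is a function of $\hat d_{j,k}$ and $\hat t$ (here $j_0$ may also depend on $\hat t$);*
- *b) level-by-level if $2^{j_0}h\le1$, each $\tilde c_k$ is a function of $(\hat c_{j_0,l})_l$ and $\hat t$, and each $\tilde d_{j,k}$ is a function of $(\hat d_{j,l})_l$ and $\hat t$;*
- *c) of depth $D\ge1$ if $2^{j_0}h\le1$ and each $\tilde d_{j,k}$ is a function of $(\hat c_{j+D,l})_l$ and $\hat t$.*

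*These are arbitrary measurable functions, and they may depend on $n,j,k,\beta,L$ and $\sigma$.*

Class a) contains the estimator of [14], hard and soft thresholding, and every other coordinatewise shrinkage rule. Class b) contains block thresholding. Class c) contains b), as well as rules which consult the parents and children of a coefficient. The bound on $j_0$ excludes a kernel smoother disguised as a rule on very fine scaling coefficients.

The empirical coefficients obey the two-scale relations, so in a) we may lower $j_0$ at will without changing $f_n$. Consequently, for a term-by-term estimator and basis functions supported in $[\frac14,\frac34]$,
$$\begin{gathered}\langle f_n,\psi_{j,k}\rangle\text{ is a function of }\hat d_{j,k}\text{ and }\hat t,\\ \langle f_n,\varphi_{j,k}\rangle\text{ is a function of }(\hat c_{j,l})_l\text{ and }\hat t.\end{gathered}\tag{4.2}$$

**Theorem 4.2** *For every $\beta>0$ there is an $\epsilon>0$, depending on $\beta$ only, such that for every wavelet, every sequence of term-by-term estimators misses $1+\epsilon$.*

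**Theorem 4.3** *Let $\beta>0$.*

*a) For every wavelet and every $D$ there is an $\epsilon>0$ such that every sequence of estimators of depth $D$ misses $1+\epsilon$.*

*b) For every $\epsilon>0$ and every Daubechies wavelet of sufficiently large order, $1+\epsilon$ is achieved by linear level-by-level estimators. They apply filters of bounded length to a bounded number of levels, and have the form (4.1) up to a distance $O(h)$ from the endpoints.*

For the Haar wavelet the best term-by-term constant is explicit. Let $\ell_n$ be the number with $\frac{14}{15}\le\ell_n^3<\frac{112}{15}$ for which $\ell_nh$ is a power of two. Define $s_n\in(\frac14,1]$ and $\kappa_n$ by
$$\ell_n^3\left(s_n^2+\tfrac1{14}\right)=1,\qquad\kappa_n=\frac23\,\frac{(s_n+\frac12)^3}{s_n^2+\frac1{14}} .$$

**Theorem 4.4** *Take $\beta=1$, the Haar wavelet and $0<\epsilon<1$. Then $(1+\epsilon)\kappa_n^{1/3}$ is achieved by linear term-by-term estimators, and $(1-\epsilon)\kappa_n^{1/3}$ is missed by all term-by-term estimators. Moreover,*
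$$\liminf\kappa_n=\frac{25-7^{-1/2}}{12}\approx2.052,\qquad\limsup\kappa_n=\frac{25+7^{-1/2}}{12}\approx2.115 .$$

The kernel estimator reaches the same accuracy with about $n/\kappa_n$ observations.

**Remark.** By Markov's inequality, estimators which miss $C$ satisfy $\liminf_n\sup_f\mathbf E_f(\Phi_n^{-1}\|f_n-f\|)^p\ge C^p$ for all $p>0$. In all three theorems the wavelet stays fixed as $n\to\infty$. We do not determine the best $\epsilon$ in Theorem 4.2.

## 5 Proofs

### 5.1 Reduction to a deterministic problem

Call a function *admissible* if it has compact support and is Hölder continuous, of some order, on each of finitely many intervals which partition the line. Let $\mathcal Y$ be the set of admissible $y$ with $\|y-f\|_2<1$ for some $f\in\Sigma_0$.

**Proposition 5.1** *Let $f_n$ be estimators. Suppose that, along a subsequence, $R_n\to R$, $\log_2h\to\vartheta$ modulo 1 with $1\le\vartheta<2$, and*
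$$\inf_{f\in\mathcal F^\beta}\mathbf P_f\{\|f_n-f\|\le R_nLh^\beta\}\ge p>0 .$$
*Then there is a map $T:\mathcal Y\to L^\infty(\mathbf R)$ with the following properties, for all $y,y'\in\mathcal Y$, $j\in\vartheta+\mathbf Z$ and $k\in\mathbf Z$.*

*(i) $\|Ty-f\|_\infty\le R$ whenever $f\in\Sigma_0$ and $\|y-f\|_2<1$.*

*(ii) If the $f_n$ are term-by-term, then $y-y'\perp\psi_{j,k}$ implies $Ty-Ty'\perp\psi_{j,k}$, and $y-y'\perp V_j$ implies $Ty-Ty'\perp\varphi_{j,k}$.*

*(iii) If the $f_n$ have depth $D$, then $y-y'\perp V_{\vartheta+D}$ implies $Ty-Ty'\perp\psi_{\vartheta,0}$.*

If the $f_n$ do not miss $C$, the hypothesis holds with $R=CA$ and some $\vartheta$. The proof uses a product prior, as in [9] and [14]. It also uses averages of truncated likelihood ratios, which are familiar from minimax testing (cf. [12]).

*Proof.* **Step 1: a finite list of requirements.** It suffices to obtain (i) for $[f]<1$, since we may apply it to $af$ and let $a\uparrow1$. Requirement (i) confines each $Ty$ to a weak-\* compact ball, and every requirement is closed in the product of the weak-\* topologies. By Tychonoff's theorem it is enough to meet finitely many of them.

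So we are given a finite set $\mathcal P$ of pairs $(f,y)$ as in (i), and finitely many requirements $Ty-Ty'\perp\phi$. In each of the latter, $y-y'$ is orthogonal to a family $\mathcal S$, which is either $\{\phi\}$ or the set of scaling functions of one level. We may assume that every $y$ and $y'$ involved occurs in $\mathcal P$. Let $\mathcal H$ be the set of functions $f$ occurring in $\mathcal P$. Choose $\gamma>0$ such that $[f]\le1-\gamma$ and $\|y-f\|_2^2<1-2\gamma$ on $\mathcal P$.

Take $B=2^{-j}$, with $j\in\vartheta+\mathbf Z$ below all levels in the list. Take it so large that all $f,y,\phi$ in the list are supported in $[-B/4,B/4]$, and that $2\|f^{(m)}\|_\infty\le(1-\gamma)(B/2)^\alpha$ on $\mathcal H$. Changing $h$ and $R_n$ by factors $1+o(1)$, we may assume that $\log_2h\in\vartheta+\mathbf Z$. Then (2.1) still holds, and the substitution $x\mapsto x/h-iB$ turns the basis functions in our list into multiples of basis functions of integer level.

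**Step 2: the prior.** Consider the blocks $I_i=[h(iB-B/2),h(iB+B/2))$ contained in $[\frac14,\frac34]$. Their number $J$ is of order $1/h$. Draw $\zeta_i$ independently and uniformly from $\mathcal H$, and let the regression function be
$$Lh^\beta\sum_i\zeta_i(x/h-iB).$$
By the choice of $B$ its seminorm is at most $(1-\gamma)L$, so it lies in $\mathcal F^\beta$ for large $n$. From now on $\mathbf P$ and $\mathbf E$ refer to this Bayesian model.

Let $Q_{i,y}$ be the law of the observations in $I_i$ when their mean is $Lh^\beta y(x/h-iB)$. Under $\mathbf P$ the blocks are independent, with laws $Q_i=|\mathcal H|^{-1}\sum_{f\in\mathcal H}Q_{i,f}$. Given the data, the $\zeta_i$ are independent, with probabilities $\pi_i(f)=|\mathcal H|^{-1}dQ_{i,f}/dQ_i$. Put
$$w_i(y)=\frac{dQ_{i,y}}{dQ_i}\,\mathbf 1\Big\{\frac{dQ_{i,y}}{dQ_{i,f}}\le J^{1-\gamma}\text{ for all }f\text{ with }(f,y)\in\mathcal P\Big\}.$$
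By (2.1), under $Q_{i,y}$ the variable $\log(dQ_{i,y}/dQ_{i,f})$ is normal, with mean $(\|y-f\|_2^2+o(1))\log J$ and variance twice the mean. Hence $\mathbf Ew_i(y)\to1$, uniformly in $i$. Moreover, for $(f,y)\in\mathcal P$,
$$w_i(y)\le|\mathcal H|J^{1-\gamma}\pi_i(f),\qquad\mathbf Ew_i(y)^2\le|\mathcal H|J^{1-\gamma}.\tag{5.1}$$
By Chebyshev's inequality, $J^{-1}\sum_iw_i(y)\to1$ in probability.

Let $F_i(x)=f_n(h(x+iB))/(Lh^\beta)$ on $[-B/2,B/2)$, and $F_i=0$ elsewhere. Define
$$T_ny=\frac1J\sum_iw_i(y)F_i .$$

**Step 3: the error bound.** Let $q_i$ be the posterior probability that $\|F_i-\zeta_i\|_\infty>R_n$. By hypothesis $\mathbf E\prod_i(1-q_i)\ge p$, so the event $G=\{\prod_i(1-q_i)\ge p/2\}$ has probability at least $p/2$. On $G$ we have $\sum_iq_i\le\log(2/p)$. Also every $q_i<1$ there, so the $F_i$ are bounded by a constant $C$.

Let $(f,y)\in\mathcal P$. If $\|F_i-f\|_\infty>R_n$, then $\pi_i(f)\le q_i$. By (5.1), on $G$ these indices contribute at most $|\mathcal H|J^{-\gamma}\log(2/p)$ to $J^{-1}\sum_iw_i(y)$. Therefore
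$$\|T_ny-f\|_\infty\le R+o_{\mathbf P}(1)\quad\text{on }G.\tag{5.2}$$

**Step 4: the orthogonality requirements.** Fix one of them, with data $y,y',\phi,\mathcal S$. Let $e_1,\dots,e_r$ be a basis of the span of the restrictions to $[-B/2,B/2)$ of the members of $\mathcal S$. By right-continuity these functions are also independent in $L^2$. Let $X_i$ be the vector with components
$$(nh)^{-1/2}\sum_{l/n\in I_i}e_s\left(\tfrac l{nh}-iB\right)Y_l,\qquad s=1,\dots,r .$$
Let $\mathcal G$ be the $\sigma$-field generated by all the $X_i$ and by the observations outside the blocks. By (4.2) or Definition 4.1 c), we have $\langle F_i,\phi\rangle=\theta_i(\hat t)$, where each $\theta_i(t)$ is $\mathcal G$-measurable. We truncate the $\theta_i(t)$ at $\pm C\|\phi\|_1$, which preserves this identity on $G$.

Under $Q_{i,y}$ and $Q_{i,y'}$ the vector $X_i$ is Gaussian with the same covariance matrix, and this matrix has a non-singular limit. The means differ by $O(\sqrt{\log n})$ times a Riemann sum of $e_s(y-y')$ with mesh $1/(nh)$. This function is admissible and has integral zero, so the sum is $O((nh)^{-c})$ for some $c>0$. The total variation distance between the two laws of $X_i$ therefore tends to zero, uniformly in $i$.

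Put $v_i=w_i(y)-w_i(y')$ and $\bar v_i=\mathbf E(v_i\mid X_i)$. The truncation in $w_i$ removes only mass $o(1)$, so it follows that $\max_i\mathbf E|\bar v_i|\to0$. Given $\mathcal G$, the $v_i$ are independent with means $\bar v_i$. Symmetrization, the maximal inequality for Rademacher sums and (5.1) give
$$\mathbf E\max_{t\in\mathcal T_n}\Big|\frac1J\sum_i(v_i-\bar v_i)\theta_i(t)\Big|\le\frac{C'}J\Big(\log(2|\mathcal T_n|)\sum_i\mathbf Ev_i^2\Big)^{1/2}\le C''\left(J^{-\gamma}\log(2|\mathcal T_n|)\right)^{1/2}.$$
The right side tends to zero. Hence
$$\langle T_ny-T_ny',\phi\rangle=o_{\mathbf P}(1)\quad\text{on }G.\tag{5.3}$$

Since $\mathbf P(G)\ge p/2$, we can choose for each $n$ a sample in $G$ such that all the error terms in (5.2) and (5.3) tend to zero. A weak-\* limit point of the corresponding functions $T_ny$ meets every requirement in the list. □

Next we show that a nearly optimal $T$ is nearly a convolution on small inputs. Let $\mathcal U$ be the set of sums $u+e$, where $u\in C_c^\infty$ satisfies $\|u^{(l)}\|_\infty\le1$ for $0\le l\le m+1$, and $e$ is admissible with $\|e\|_2\le1$. The support of $u$ may be arbitrarily long. This is what will make our bound independent of the wavelet.

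**Lemma 5.2** *For every $\rho>0$ there are $\delta,\epsilon>0$, depending only on $\beta$ and $\rho$, such that $\delta\,\mathcal U\subset\mathcal Y$ and the following holds. If $T$ satisfies (i) with $R=(1+\epsilon)A$, then the map $Sy=\delta^{-1}T(\delta y)$ satisfies*
$$\|Sy-K*y\|_\infty\le\rho\qquad\text{for all }y\in\mathcal U.\tag{5.4}$$

*Proof.* Fix $M\ge1$ so large that, for $\frac12\le a\le2$, the dilate $g_a$ is supported in $[-M/2,M/2]$ and $\|g_a^{(m)}\|_\infty+1\le(M/2)^\alpha$. Given $y=u+e\in\mathcal U$, put $z=\chi_Mu+e$, so that $\|z\|_2\le2\sqrt M+1$. Define
$$a^{2\beta+1}=1+2\delta\langle g,z\rangle-\frac{\delta\rho}{3A},\qquad f=g_a+\delta(1-\chi_M)u .$$
All the estimates below hold for small $\delta$, uniformly in $y$.

The second term of $f$ vanishes on $[-M,M]$, and both its seminorm and its $m$-th derivative are bounded by 1. By the choice of $M$ it follows that $f\in\Sigma_0$. Since $g_a\to g$ in $L^2$ as $a\to1$,
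$$\|f-\delta y\|_2^2=a^{2\beta+1}-2\delta\langle g_a,z\rangle+\delta^2\|z\|_2^2=1-\frac{\delta\rho}{3A}+o(\delta)<1 .$$
Since $\langle K,z\rangle=K*y(0)$, expanding $a^\beta$ gives
$$f(0)=Aa^\beta\ge A+\delta K*y(0)-\delta\rho/3 .$$
Take $\epsilon=\delta\rho/(2A)$. By (i) and the continuity of $f$ and $K*y$,
$$T(\delta y)\ge f-R\ge\delta K*y-\delta\rho$$
almost everywhere near 0. The sets $\mathcal U$ and $\Sigma_0$ are invariant under translation and change of sign. The same construction therefore gives this lower bound, and the matching upper bound, near every point. □

### 5.2 Proof of Theorem 4.2

We first fix some quantities which depend on $\beta$ only. Let $\Omega$ be a compact set of measure $|\Omega|\ge8\pi+1$ on which $\widehat K$ does not vanish. There is a $c_1>0$ such that
$$\big|\{\omega:|\widehat K(\omega)-\widehat K(\omega_0)|\le c_1\}\big|\le1\qquad\text{for all }\omega_0\in\Omega.\tag{5.5}$$
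Indeed, for fixed $\omega_0$ these sets are eventually bounded and decrease to a finite set as $c_1\downarrow0$. Compactness of $\Omega$ makes the choice uniform. Choose also $0<c_0\le\frac12$ such that the functions
$$u(x)=c_0\cos(\omega_0x)\chi_M(x)\quad\text{and}\quad u(x)=c_0\sin(\omega_0x)\chi_M(x)\tag{5.6}$$
satisfy the derivative bounds in the definition of $\mathcal U$, for all $\omega_0\in\Omega$ and $M\ge1$. Finally take $\rho>0$ with
$$80\,|\Omega|\rho^2<c_0^2c_1^2,\tag{5.7}$$
and let $\epsilon$ be given by Lemma 5.2.

Suppose that some term-by-term estimators do not miss $1+\epsilon$. Proposition 5.1 and Lemma 5.2 provide $\vartheta\in[1,2)$ and a map $S$ on $\mathcal U$ which satisfies (ii) and (5.4). Write $\lambda=(j,k)$, with $j=\vartheta,\vartheta+1,\dots$, and $y_\lambda=\langle y,\psi_\lambda\rangle$. By (ii) there are functions $\eta_\lambda$ with $\langle Sy,\psi_\lambda\rangle=\eta_\lambda(y_\lambda)$. If $y-y'$ is a finite combination of the $\psi_\lambda$, then
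$$Sy-Sy'=\sum_\lambda\big(\eta_\lambda(y_\lambda)-\eta_\lambda(y'_\lambda)\big)\psi_\lambda .\tag{5.8}$$
Indeed, the difference $Z$ of the two sides is bounded and orthogonal to all $\varphi_{\vartheta,k}$ and all $\psi_\lambda$. So $P_jZ=0$ for $j\ge\vartheta$, whereas $P_jZ\to Z$ locally in $L^2$.

Fix $\omega_0\in\Omega$ and a level $j_1$, and let $u$ be one of the functions (5.6). Let $\Lambda$ be the set of $\lambda$ with $j\le j_1$, $|2^{-j}k|\le M/2$ and $u_\lambda\ne0$. For large $M$, the functions $\psi_\lambda$ and $K*\psi_\lambda$ with $\lambda\in\Lambda$ are supported in $[-M,M]$. Then $|u_\lambda|\le\frac12$ and $\langle K*u,\psi_\lambda\rangle=\widehat K(\omega_0)u_\lambda$. Put
$$b_\lambda=\frac{\eta_\lambda(u_\lambda)-\eta_\lambda(-u_\lambda)}{2u_\lambda}.$$
Bessel's inequality, applied to the restriction of $\frac12(Su-S(-u))-K*u$ to $[-M,M]$, gives
$$\sum_{\lambda\in\Lambda}u_\lambda^2\big(b_\lambda-\widehat K(\omega_0)\big)^2\le2M\rho^2.\tag{5.9}$$

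We now show that $b_\lambda\psi_\lambda$ must also be close to $K*\psi_\lambda$. The $\eta_\lambda$ have no regularity, so we use telescoping sums in place of derivatives.

Take signs $\varepsilon_\lambda$ and numbers $t_\lambda>0$ with $\sum_\Lambda t_\lambda^2\le1$, and let $n_\lambda=\lceil1/t_\lambda\rceil\le2/t_\lambda$. Divide $[-1,1)$ into $n_\lambda$ equal intervals, and let $[\tau_\lambda^-,\tau_\lambda^+)$ be the one containing a given $\tau$. The two functions
$$y^\pm=\tau u+\sum_{\lambda\in\Lambda}\big(\tau_\lambda^{\pm\varepsilon_\lambda}-\tau\big)u_\lambda\psi_\lambda$$
belong to $\mathcal U$, because $2|u_\lambda|/n_\lambda\le t_\lambda$. By (5.4) and (5.8),
$$\Big\|\sum_{\lambda\in\Lambda}\varepsilon_\lambda\Big(\big(\eta_\lambda(\tau_\lambda^+u_\lambda)-\eta_\lambda(\tau_\lambda^-u_\lambda)\big)\psi_\lambda-\frac{2u_\lambda}{n_\lambda}K*\psi_\lambda\Big)\Big\|_\infty\le2\rho .$$
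Average over $\tau$, uniformly distributed on $[-1,1)$. The increments of $\eta_\lambda$ telescope, and their average is $2u_\lambda b_\lambda/n_\lambda$. Since the signs are arbitrary, we obtain
$$\sum_{\lambda\in\Lambda}t_\lambda|u_\lambda|\,|b_\lambda\psi_\lambda-K*\psi_\lambda|\le2\rho\quad\text{almost everywhere}.$$
Taking the supremum over rational $(t_\lambda)$ shows that $\sum_\Lambda u_\lambda^2(b_\lambda\psi_\lambda-K*\psi_\lambda)^2\le4\rho^2$ almost everywhere. We integrate this over $[-M,M]$ and combine it with (5.9):
$$\sum_{\lambda\in\Lambda}u_\lambda^2\,\|K*\psi_\lambda-\widehat K(\omega_0)\psi_\lambda\|_2^2\le20M\rho^2.\tag{5.10}$$

By Plancherel's theorem, the squared norm in (5.10) is the mean of $(\widehat K-\widehat K(\omega_0))^2$ under the probability density $(2\pi2^j)^{-1}|\widehat\psi(2^{-j}\cdot)|^2$. Whatever the wavelet, this density is at most $\frac12$. So by (5.5) the squared norm is at least $c_1^2/2$.

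For the two functions (5.6), the values of $u_\lambda^2$ add up to $c_0^22^{-j}|\widehat\psi(2^{-j}\omega_0)|^2$. There are $2^jM+O(1)$ values of $k$ at level $j$. Add the two inequalities (5.10), divide by $M$, and let first $M$ and then $j_1$ tend to infinity. By (3.2),
$$c_0^2c_1^2\big(1-|\widehat\varphi(2^{-\vartheta}\omega_0)|^2\big)\le80\rho^2\qquad\text{for all }\omega_0\in\Omega .$$
Since $\int|\widehat\varphi(2^{-\vartheta}\omega)|^2d\omega\le8\pi$, integration over $\Omega$ contradicts (5.7). □

### 5.3 Proof of Theorem 4.3 a)

For $1\le\vartheta\le2$ let
$$\Gamma(\vartheta)=\sup\big\{|\langle K*\psi_{\vartheta,0},\psi_{\vartheta+s,k}\rangle|:s,k\in\mathbf Z,\ s\ge D\big\}.$$
Suppose that $\Gamma(\vartheta)=0$. Then both $K*\psi_{\vartheta,0}$ and $\psi_{\vartheta,0}$ lie in $V_{\vartheta+D}$. Their Fourier transforms are therefore multiples of $\widehat\varphi(2^{-\vartheta-D}\cdot)$ by functions of period $2^{\vartheta+D+1}\pi$. As $\widehat\psi$ is analytic, it is non-zero almost everywhere, and so $\widehat K$ is periodic. This is impossible, because $\widehat K(0)=1$ and $\widehat K$ vanishes at infinity.

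Thus $\Gamma$ is positive. It is also lower semicontinuous, so $\Gamma\ge\Gamma_0>0$ on $[1,2]$. Take $\rho<\Gamma_0/(2\|\psi\|_1)$, and $\epsilon$ from Lemma 5.2.

If estimators of depth $D$ do not miss $1+\epsilon$, we obtain $\vartheta$ and a map $S$ satisfying (iii) and (5.4). For $y=\psi_{\vartheta+s,k}$ with $s\ge D$ we have $Sy-S0\perp\psi_{\vartheta,0}$, and hence $|\langle K*y,\psi_{\vartheta,0}\rangle|\le2\rho\|\psi\|_1$. Since $K$ is even, this gives $\Gamma(\vartheta)<\Gamma_0$, a contradiction. □

### 5.4 Proof of Theorem 4.3 b)

For a kernel $E(x,t)$ put
$$\mathcal R(E)=\sup_x\sup_{f\in\Sigma}|\langle E(x,\cdot),f\rangle-f(x)|+\sup_x\|E(x,\cdot)\|_2 .$$
Lemma 2.2 says that convolution with $K$ has $\mathcal R\le A$. Call $E$ *finite* if it is a finite sum of kernels $\sum_k\phi(x-kB)\tilde\phi(t-kB)$ with a common $B$, where $\phi$ and $\tilde\phi$ have compact support and bounded variation.

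**Lemma 5.3** *Let $E$ be finite with $\mathcal R(E)<\infty$, let $\epsilon>0$, and let $b=b_n$ satisfy $h\le b\le(1+\epsilon)h$. Then $(1+\epsilon)^{\beta+1}\mathcal R(E)/A$ is achieved by linear estimators which, except within a distance $O(h)$ from the endpoints, equal*
$$\frac1{nb}\sum_iE\Big(\frac xb,\frac i{nb}\Big)Y_i.\tag{5.11}$$

*Proof.* Write $\mathcal R(E)=\mathcal R_1+\mathcal R_2$ for the two terms above. Replacing the expectation of (5.11) by an integral costs $O((nh)^{-1}+n^{-\min(\beta,1)})=o(h^\beta)$, uniformly over $\mathcal F^\beta$. So the bias is at most $Lb^\beta\mathcal R_1+o(h^\beta)$.

The weight vectors in (5.11) have Euclidean length at most $(nb)^{-1/2}(\mathcal R_2+o(1))$. As $x/b$ runs through one period $B$, they stay in a subspace of $\mathbf R^n$ of bounded dimension. There are $O(1/h)$ periods. By the $\chi^2$ tail bound, the projections of the noise on all these subspaces have length at most $(1+o_{\mathbf P}(1))\sigma\sqrt{2\log(1/h)}$. By (2.1) the stochastic term is at most $Lh^\beta(\mathcal R_2+o_{\mathbf P}(1))$.

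Near the endpoints the noise is negligible, as was observed in [14]. Cover these zones by a bounded number of intervals of length $\eta h$, and fit a polynomial of degree $m$ by least squares on each. The error there is $O(L\eta^\beta h^\beta)+O_{\mathbf P}((nh)^{-1/2})$, which suffices for a small fixed $\eta$. □

If $E$ is built from levels in $\vartheta+\mathbf Z$ and $\log_2b\in\vartheta+\mathbf Z$, then (5.11) is built from integer levels. Finitely many values of $\vartheta$ provide such a $b\in[h,(1+\epsilon)h]$ for every $n$. It is therefore enough to fix $\vartheta\in[1,2)$ and $j_0=\vartheta-2$, and to find finite level-by-level kernels with primary level $j_0$ and with $\mathcal R$ arbitrarily close to $A$.

**Step 1: adjusting the kernel.** We replace $K$ by a real even kernel $K_1$, with $\mathcal R(K_1)\le A+\epsilon$, such that $\widehat K_1\in C_c^\infty$ equals $\widehat K$ near 0 and is constant near each of the points $\pm2^j\pi$, $j=j_0,j_0+1,\dots$.

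First multiply $\widehat K$ by $\chi_M$, and call the product $G$. This changes the bias by $O(M^{-\beta})$ and does not increase the $L^2$-norm. Then, for each of the finitely many points $\omega_*=2^j\pi$ in the support of $G$, add
$$\widehat r(\omega)=(G(\omega_*)-G(\omega))\,\chi_\eta(|\omega|-\omega_*).$$
By scaling, $\|r\|_1+\|r\|_2=O(\eta)$ as $\eta\to0$. Also $r=r*r_0$ for a fixed Schwartz function $r_0$ whose transform vanishes near 0, and $\|r_0*f\|_\infty$ is bounded on $\Sigma$. So these additions change $\mathcal R$ by $O(\eta)$.

**Step 2: the filters.** Choose $j_1>j_0$ such that $\widehat K_1$ vanishes for $|\omega|\ge2^{j_1-1}\pi$. Let $\phi$ run through the basis of $V_{j_1}$ formed by the $\varphi_{j_0,k}$ and the $\psi_{j,k}$ with $j_0\le j<j_1$. The *band* of $\phi$ is $\{|\omega|\le2^{j_0}\pi\}$ in the first case and $\{2^j\pi\le|\omega|\le2^{j+1}\pi\}$ in the second.

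The band of a function of level $j$ is a fundamental domain modulo $2^{j+1}\pi$. Let $\mu$ be the periodic extension of $\widehat K_1$ from the band. Since $\widehat K_1$ is even and is constant near the ends of the band, $\mu$ is smooth and equals $\widehat K_1$ on a neighbourhood of the band. It does not depend on $N$. Let $\tilde\phi$ be the function with Fourier transform $\mu\widehat\phi$. It is a combination of the translates of $\phi$ within its level, with real and rapidly decreasing coefficients. Put
$$E(x,\cdot)=\sum_\phi\phi(x)\tilde\phi .$$
The difference $\Delta_x=E(x,\cdot)-K_1(x-\cdot)$ equals
$$\sum_\phi\phi(x)(\tilde\phi-K_1*\phi)+\Big(\sum_\phi\phi(x)K_1*\phi-K_1(x-\cdot)\Big).$$
The first sum has $O(N)$ non-zero terms, each of $L^2$-norm $O(e^{-cN})$ by Lemma 3.1 b). The bracket represents the functional $v\mapsto(P_{j_1}-I)(K_1*v)(x)$. By Poisson's formula, with $\omega'=2^{-j_1}\omega$,
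$$(P_{j_1}e^{i\omega\cdot})(x)=e^{i\omega x}\,\overline{\widehat\varphi(\omega')}\sum_l\widehat\varphi(\omega'+2\pi l)e^{2\pi il2^{j_1}x}.$$
So Lemma 3.1 a) bounds the Fourier transform of the bracket by $O(e^{-cN})|\widehat K_1|$. Thus $\|\Delta_x\|_2$ is exponentially small in $N$, uniformly in $x$.

On the other hand, the basis functions are uniformly bounded and have supports of length $O(N)$. Hence $\int|t-x|^{\beta+1}|\Delta_x(t)|dt=O(N^q)$ for some $q$. Splitting at $|t-x|=N^{q+1}$, we get
$$\sup_x\int|t-x|^\beta|\Delta_x(t)|\,dt\to0\qquad\text{as }N\to\infty .$$
For $N>m$, both $K_1$ and $E$ reproduce polynomials of degree $m$. For $E$ this holds because the $\tilde\psi$ have vanishing moments and the filter on the scaling functions is $1+O(\omega^{m+1})$. By Taylor's formula, the last integral therefore bounds $|\langle\Delta_x,f\rangle|$ for $f\in\Sigma$. So $\mathcal R(E)\le A+2\epsilon$ for all large $N$.

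**Step 3: finite filters.** Fix such an $N$, and approximate each $\mu$ in $C^\infty$ by partial sums of its Fourier series. For the scaling functions, write $\mu=1+(1-e^{-i2^{-j_0}\omega})^{m+1}\tilde\mu$ and approximate $\tilde\mu$ instead. This preserves the reproduction of polynomials. The change in $E(x,\cdot)$ tends to zero, uniformly in $x$, both in $L^2$ and in $L^1(|t-x|^\beta dt)$. We obtain a finite level-by-level kernel with $\mathcal R\le A+3\epsilon$. As $\epsilon$ is arbitrary, Lemma 5.3 completes the proof. □

### 5.5 Proof of Theorem 4.4

Here $g(x)=(A-|x|)_+$ and $A^3=\frac32$. Fix $\vartheta$. Let $\ell=2^{-j_0}$, with $j_0\in\vartheta+\mathbf Z$, and $s\in(\frac14,1]$ satisfy $\ell^3(s^2+\frac1{14})=1$. Put $\tau=s\ell^2$ and
$$\theta_j=\min\big(\tfrac142^{-3j/2},\ \tau2^{j/2}\big),\qquad j\in\vartheta+\mathbf Z .$$
The minimum is the first entry for $j\ge j_0$ and the second for $j<j_0$. Summing the geometric series,
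$$\sum_j\theta_j^2=\ell^3\left(\tfrac1{14}+s^2\right)=1,\qquad R_\vartheta:=\sum_j2^{j/2}\theta_j=\ell\left(s+\tfrac12\right).$$
The function $R_\vartheta$ is continuous and periodic, since the formula gives the same value at $s=\frac14$ and $s=1$. At $\vartheta=\log_2h$ it equals $A\kappa_n^{1/3}$.

**Upper bound.** Let $w_j=\theta_j/(\tau2^{j/2})\le1$, so that $w_j=1$ for $j<j_0$. Let $E$ keep the scaling coefficients of level $j_0$, multiply the wavelet coefficients of level $j$ by $w_j$ for $j_0\le j<j_1$, and discard the rest. Then
$$\|E(x,\cdot)\|_2^2\le\sum_jw_j^22^j=\tau^{-2}.$$
On $\Sigma$ we have $|\langle f,\psi_{j,k}\rangle|\le\frac142^{-3j/2}$. The bias is therefore at most
$$\sum_j(1-w_j)2^{j/2}\theta_j+2^{-j_1}=R_\vartheta-\tau^{-1}+2^{-j_1}.$$
Thus $\mathcal R(E)\le R_\vartheta+2^{-j_1}$. Take $j_1$ large and apply Lemma 5.3, with a sufficiently fine finite set of values of $\vartheta$.

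**Lower bound.** By Proposition 5.1 it suffices to show that (i) and (ii) force $R\ge R_\vartheta$. Put $v=\ell(s-\frac12)$. Let $f_*$ be the even, piecewise linear function which takes the values
$$R_\vartheta,\quad v,\quad-v,\quad v/2,\quad0\qquad\text{at}\qquad0,\quad\ell,\quad2\ell,\quad3\ell,\quad4\ell,$$
and vanishes beyond $4\ell$. Since $|v|\le\ell/2$, it belongs to $\Sigma_0$. On $[0,\ell]$ it has slope $-1$ and integral $\tau$. Its integrals over $[\ell,2\ell]$ and $[2\ell,4\ell]$ vanish. Hence $\langle f_*,\psi_{j,0}\rangle=\theta_j$ for every $j$.

Let $f=af_*$ with $0<a<1$. Let $e$ be the orthogonal projection of $f$ on the span of $V_{j_-}$ and the $\psi_{j,0}$, $j_-\le j<j_+$. If $j_-$ is low enough, then $\|e\|_2^2\le a^2+\|P_{j_-}f\|_2^2<1$. With $y=f-e$, property (i) gives
$$\|Ty-T(-y)-2f\|_\infty\le2R .$$
By (ii), $Ty-T(-y)$ is orthogonal to $\varphi_{j_-,0}$ and to these $\psi_{j,0}$. It is then orthogonal to $\varphi_{j_+,0}$, which is a combination of them. So the mean of $f$ over $[0,2^{-j_+}]$ is at most $R$. Letting $j_+\to\infty$ and $a\uparrow1$ gives $R\ge R_\vartheta$.

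Finally, $\log_2h$ tends to $-\infty$ with increments tending to zero, so every $s\in[\frac14,1]$ is a limit point of $s_n$. The function $\frac23(s+\frac12)^3/(s^2+\frac1{14})$ equals $2.1$ at both ends of this interval. Its critical points there are $s=\frac12(1\pm7^{-1/2})$, where it equals $(25\mp7^{-1/2})/12$. □
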